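# How Much to Preserve in Recursive Computation: A Square-Root Law for Size, Depth, and Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursive computation loses predictive information at each interface where it compresses its state. Wang et al. (2026) bound the loss at the root by the sum of these local losses. We ask whether well-chosen compressors really pay this sum. Consider a predictive tree with $n$ interfaces and depth $D$, where each state takes $L$ values and each subtree depends on the rest through a $q$-valued variable. We prove that the least achievable root loss is, in the worst case,

$$\Theta_q\!\left(\min\{1,\ \sqrt{nD}\,L^{-2/(q-1)}\}\right).$$

Summing optimal local losses gives $n$ in place of $\sqrt{nD}$, so on shallow trees half as many bits per interface suffice, to leading order. The upper bound uses a different local criterion, under which a state must simulate its input in Hellinger distance. Such errors add in quadrature across branches. The lower bound combines a parabolic singular-integral estimate along paths with a hashing construction across branches. We also show that exactly minimizing every local predictive deficiency can destroy all root information at a width where simulation loses almost none.

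## 1 Introduction

Message passing on graphs and recurrent memory both summarize evidence into a bounded state and pass it on. Wang et al. (2026) model such systems as predictive trees. They assign each interface a local predictive deficiency $\delta_v$, and prove that the information lost about the root target is at most $\sum_v\delta_v$. Their principle is to keep each term small.

The size of a single term is well understood. Compressing evidence about a $q$-valued variable to $L$ values costs order $L^{-2/(q-1)}$ in the worst case (Tal, 2017; Kartowsky and Tal, 2017). The sum therefore certifies at best $nL^{-2/(q-1)}$, whatever the shape of the tree. This leaves a basic design question: how must the width of an interface grow with the computation around it?

**Local Predictive Simulation.** We require each state to be a surrogate for the data below it. The surrogate comes from a random codebook of size $L$, and its joint law with the parent's event should be close to that of the real data. We show that the Hellinger *distance* between these laws can be made $O(L^{-2/(q-1)})$, with no regularity assumption. Independent branches add squared Hellinger distances, which produces the square root. The codebooks can then be fixed, so the final compressors are deterministic.

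We make three contributions. *(1) Closure.* We prove that simulation errors compose in quadrature, and construct compressors attaining the $\sqrt{nD}$ rate. *(2) Optimality.* We prove a matching lower bound for all $n\ge D\ge2$ and all $L$. *(3) Separation.* We show that minimizing the local predictive deficiency can be polynomially worse in width than simulation.

## 2 Preliminaries and Problem Formulation

### 2.1 Recursive Compression Setup

**Recursive setting.** A *model* is a finite tree with root $\rho$ and finite-valued events $Y_v$ forming a Markov tree. Its $n$ non-root nodes are *interfaces*, and its depth $D$ is the largest distance from the root. Each interface receives an input $X_v$ in a standard Borel space. Given the events, the inputs are independent, and the law of $X_v$ depends only on the adjacent pair $S_v=(Y_v,Y_{\mathrm{pa}(v)})$. We write $X$ for all inputs and $X_{[v]}$ for those in the subtree of $v$.

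Interface $v$ forms a record and compresses it:

$$U_v=\big(X_v,(Z_c)_{c\in\mathrm{ch}(v)}\big),\qquad Z_v=\Gamma_v(U_v).$$

The compressors have *width* $L$ if each $\Gamma_v$ takes at most $L$ values. This is the setting (M1)–(M3) of Wang et al., with complete interface records and no retained context. Their local deficiency is $\delta_v=I(S_v;U_v\mid Z_v)$.

**Predictive task.** The root reads only $Z_{\rm top}=(Z_c)_{c\in\mathrm{ch}(\rho)}$. Its deficiency is

$$\Delta(\Gamma)=I(Y_\rho;X\mid Z_{\rm top})=H(Y_\rho\mid Z_{\rm top})-H(Y_\rho\mid X).$$

Wang et al. bound $I(Y_\rho;U\mid Z)$, which conditions on all states. That quantity is at most $\Delta$, so our upper bounds apply to it too.

**Definition 2.1 (Order).** A model has *order* $q$ if, for every interface $v$, the channel from $Y_{\mathrm{pa}(v)}$ to $X_{[v]}$ factors through a variable $W_v$ with $q$ values.

Every model whose events take at most $q$ values has order $q$.

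### 2.2 The Cost of Recursive Compression

Let $\mathcal R_q(n,D,L)$ be the supremum of $\inf_\Gamma\Delta(\Gamma)$, with the infimum over compressors of width $L$. The supremum runs over models of order $q$ with at most $n$ interfaces, depth at most $D$, and a root target with at most $q$ values.

**Theorem 1 (Square-Root Law).** *For every $q\ge2$ there are constants $c_q,C_q>0$ such that, for all $n\ge D\ge2$ and $L\ge1$,*

$$c_q\min\{1,\sqrt{nD}\,L^{-2/(q-1)}\}\ \le\ \mathcal R_q(n,D,L)\ \le\ C_q\min\{1,\sqrt{nD}\,L^{-2/(q-1)}\}.$$

*The lower bound holds with a binary root target.*

Table 1 converts the theorem into a memory budget. All proofs are in Appendix B.

**Table 1: Bits per interface for a small fixed root loss**, up to additive constants.

| Trees | Summing local losses | Sufficient | Necessary |
|---|---|---|---|
| Size $n$, depth $D$ | $\frac{q-1}{2}\log_2 n$ | $\frac{q-1}{4}\log_2(nD)$ | $\frac{q-1}{4}\log_2(nD)$ |
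| Fixed depth $D\ge2$ | $\frac{q-1}{2}\log_2 n$ | $\frac{q-1}{4}\log_2 n$ | $\frac{q-1}{4}\log_2 n$ |
| Paths | $\frac{q-1}{2}\log_2 n$ | $\frac{q-1}{2}\log_2 n$ | $\frac{q-1}{2}\log_2 n$ |

## 3 Compressing for Predictive Simulation

### 3.1 Simulation Deficiency

Assume for now that the inputs are finite-valued. Write $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$ for Hellinger distance, and $\mathcal L(\cdot)$ for a law.

We let each state $Z_v$ be a possible value of $X_{[v]}$. The record $U_v$ is then also a possible value of $X_{[v]}$. We set $Z_v=g_v(U_v)$, where $g_v$ is a random map from this space to itself with at most $L$ values. The maps are independent of each other and of the model, and laws average over them.

**Definition 3.1 (Simulation Deficiency).** The simulation deficiency at $v$ is

$$\sigma_v=h\big(\mathcal L(Y_{\mathrm{pa}(v)},U_v),\ \mathcal L(Y_{\mathrm{pa}(v)},Z_v)\big).$$

**Proposition 2 (Closure in Quadrature).**

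$$h\big(\mathcal L(Y_\rho,Z_{\rm top}),\mathcal L(Y_\rho,X)\big)\le\sum_{i=1}^{D}\Big(\sum_{\mathrm{depth}(v)=i}\sigma_v^2\Big)^{1/2}.$$

### 3.2 Simulation at a Single Interface

Proposition 2 helps only if $\sigma_v$ itself, rather than its square, can be as small as the optimal information loss. The next result shows that it can.

**Proposition 3 (Bounded-Width Simulation).** *Let $(W,U)$ be finite-valued, with $W$ taking $q\ge2$ values. For every $L$ there is an independent random map $g$ from the space of $U$ to itself, with at most $L$ values, such that*

$$h\big(\mathcal L(W,U),\mathcal L(W,g(U))\big)\le C\,q\,L^{-2/(q-1)}.$$

*The constant $C$ is absolute.*

A total-variation bound of this order would not suffice, because summing it over branches restores the factor $n$.

### 3.3 Construction and Predictive Guarantees

> **Algorithm 1: Recursive Predictive Simulation**
> 1. Visit the interfaces from the leaves upward.
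> 2. At $v$, compute the law of $(W_v,U_v)$, averaged over the maps below $v$.
> 3. Choose the law of $g_v$ by Proposition 3.
> 4. After all laws are chosen, fix the realization of $(g_v)$ with the least root loss.

**Proposition 4 (Root Guarantee).** *Consider a model of order $q$ with $n_i$ interfaces at depth $i$. Put $\Phi=\sum_i\sqrt{n_i}$, so that $\Phi\le\sqrt{nD}$. At width $L$,*

$$\inf_\Gamma\Delta(\Gamma)\le 2Cq\log(e|\mathcal Y_\rho|)\,\Phi\,L^{-2/(q-1)},$$

*where $\mathcal Y_\rho$ is the root alphabet. For any decision problem about $Y_\rho$ with finitely many actions and losses in $[0,1]$, the infimum of the excess Bayes risk is at most $Cq\,\Phi\,L^{-2/(q-1)}$.*

On complete $b$-ary trees with $b\ge2$, we have $\Phi\le4\sqrt n$.

The risk bound does not depend on the root alphabet. It therefore applies to any code of length $n$ on any memoryless channel, with the message as root target. For binary channel inputs, $\frac14\log_2n+O_\varepsilon(1)$ bits per output preserve the optimal average decoding error to within $\varepsilon$.

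## 4 Lower Bounds and Separations

**Modules.** A *module* is a subtree of interfaces that depends on the outside only through a uniform *target* $T$ with $r$ values. Write $X$ for its inputs and $Z$ for its top state. Its *loss* at width $L$ is $\inf_\Gamma I(T;X\mid Z)$. It is *soft* if $\mathbb P(T=a\mid X)\ge1/(2r)$ almost surely for every $a$. Taking $Y_\rho=T$ turns a module into a model.

*(1) Must losses add along a path?* They must, for all compressors.

**Proposition 5 (Accumulation along Paths).** *For every $d\ge1$ there is a soft module that is a path of $d$ interfaces, with $q$-valued target and events and of order $q$. At every width $L$, its loss is at least $c_q\min\{1,dL^{-2/(q-1)}\}$.*

*(2) Can losses in separate branches reinforce each other?* They can, by a square-root factor.

**Proposition 6 (Amplification across Branches).** *Take $m\ge1$ copies of a soft module with an $r$-valued target. They can be attached to one new interface, whose event takes $r^m$ values, to form a soft module with a binary target. If the original loss at width $L$ is at least $\eta$, the new loss is at least $c_r\min\{1,\sqrt m\,\eta\}$.*

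Together these give the lower bound of Theorem 1. They also show that the summed deficiency cannot yield the upper bound. In the resulting depth-two model, every choice of compressors has $\sum_v\delta_v\ge c_q(n-1)L^{-2/(q-1)}$.

*(3) Does the lower bound depend on one very large event space?* Iterating Proposition 6 removes that feature at an arbitrarily small cost in the exponent, for large $q$.

**Proposition 7 (Bounded Degrees and Alphabets).** *For each $\epsilon\in(0,\frac12)$ there is an $m$ with the following property. Let $q\ge2^m$ and $n\ge D\ge\max\{4,2\log_2n\}$. Some model with at most $n$ interfaces, depth at most $D$, at most $m$ children per node, and at most $q$ values per event satisfies*

$$\inf_\Gamma\Delta(\Gamma)\ge c_q\min\{1,(n/D)^{-\epsilon}\sqrt{nD}\,L^{-2/(q-1)}\}.$$

*(4) Does minimizing each local deficiency attain the law?* It need not. The next result compares two rules that both use only the local law of $(Y_v,X_v)$.

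**Proposition 8 (Local Minimization Is Suboptimal).** *Let $q\ge4$ and $L=M^{q-2}$. There is a depth-one model with $O_q(M^2)$ interfaces and at most $q$ values per event, in which:*

1. *compressors that minimize every $\delta_v$ make $Z_{\rm top}$ independent of $Y_\rho$, and give $\Delta\ge\frac12\log2$;*
2. *the random maps of Proposition 3, applied to $(Y_v,X_v)$, give $\mathbb E\Delta=O_q(M^{-(q-3)/(q-1)})$.*

Local minimization thus fails at width of order $n^{(q-2)/2}$, while width of order $n^{(q-1)/4}$ suffices for simulation.

## 5 Conclusion

Optimal compression losses add linearly along paths and in quadrature across branches. This determines the worst-case memory budget as $\frac{q-1}{4}\log_2(nD)$ bits per interface, up to an additive constant. Local simulation attains this budget, and minimizing the local predictive deficiency can miss it.

**Limitations.** Width here counts values rather than real coordinates. Algorithm 1 assumes a known law, and we make no claim about its running time or about learned compressors. The constants in Theorem 1 depend on $q$. When all events must take at most $q$ values, Proposition 7 gives the exponent of $n$ only in the limit of large $q$. Its exact value for fixed $q$ remains open.

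# Appendix

## A Related Work

The predictive tree and the summed bound come from Wang et al. (2026). The one-step exponent $2/(q-1)$ is also known: Tal (2017) proves the lower bound and Kartowsky and Tal (2017) the upper bound. Bhatt et al. (2018) treat weakly informative inputs. These results measure information loss in a single compression. To our knowledge, summing them was the best available guarantee for general Markov trees.

Finite-state recursion has been studied in particular models. Jain et al. (2019) show that $L$-valued messages miss the Ising reconstruction threshold by an amount between two powers of $L$. Braverman et al. (2020, 2021) prove polynomial width lower bounds for testing a coin along a path. The binary case of Proposition 5 is close to their results in spirit. Our application needs every $q$, and also the regime of small loss.

Tensorizing Hellinger distance is standard in the comparison of experiments (Le Cam, 1986), and Carter (2002) applies it to binned data under smoothness assumptions. Saldi et al. (2015) study random quantizers with a prescribed output law. Proposition 3 instead approximates the joint law with a hidden variable. Its proof adapts the parametrization of Minty (1962), in the manner of Dudley's (1974) approximation of convex bodies. The entropy estimate in B.3 is a classical form of the continuity bound studied by Liu et al. (2022).

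The lower bounds borrow three ideas. De Philippis and Rindler (2016) use weak-type estimates to control measures that satisfy a differential constraint. Random binning (Slepian and Wolf, 1973) and leftover hashing (Impagliazzo et al., 1989) have a transition window of width $\sqrt m$, as in Strassen (1962). Iterating a fixed amplifier follows Valiant (1984).

## B Theoretical Results and Proofs

Throughout, $k=q-1$. We use the following standard facts about $h$:

- It is a metric, and it does not increase under Markov kernels.
- Its square is subadditive over products, and averages over a common first marginal.
- $\mathrm{TV}\le h$, $\ h^2\le2\,\mathrm{TV}$, and $h^2\le\chi^2$.

### B.1 Proof of Closure in Quadrature

Put $e_v=h(\mathcal L(Y_{\mathrm{pa}(v)},Z_v),\mathcal L(Y_{\mathrm{pa}(v)},X_{[v]}))$.

Given $S_v$, both $U_v$ and $X_{[v]}$ have product laws, with the same factor for $X_v$. For a child $c$, their factors are $\mathcal L(Z_c\mid Y_v)$ and $\mathcal L(X_{[c]}\mid Y_v)$. Hence

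$$h^2\big(\mathcal L(S_v,U_v),\mathcal L(S_v,X_{[v]})\big)\le\sum_{c\in\mathrm{ch}(v)}e_c^2 .$$

Discarding $Y_v$ and applying the triangle inequality gives $e_v\le\sigma_v+(\sum_ce_c^2)^{1/2}$.

Let $E_i=(\sum_{\mathrm{depth}(v)=i}e_v^2)^{1/2}$, with $E_{D+1}=0$. Minkowski's inequality gives

$$E_i\le\Big(\sum_{\mathrm{depth}(v)=i}\sigma_v^2\Big)^{1/2}+E_{i+1}.$$

The same product argument at the root bounds the distance in Proposition 2 by $E_1$. ∎

### B.2 Proof of Bounded-Width Simulation

We take $C=6\cdot10^4$. Discard values of $U$ with probability zero, and put $M=\lfloor L^{1/k}/6\rfloor$. If $M=0$ or $M^4<q$, the claimed bound exceeds $\sqrt2$ and holds trivially. Otherwise $L^{1/k}\le12M$. Also $q(3M)^k\le L$, because $q\le2^k$.

**Step 1: Smoothing the posterior.** With probability $\gamma=qM^{-4}$, replace $W$ by an independent uniform value. This moves each of the two laws in the proposition by at most $\sqrt{2\gamma}$ in $h$. For the rest of the proof, $W$ denotes the smoothed variable. Then

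$$p_w(u):=\mathbb P(W=w\mid U=u)\ge M^{-4}.$$

**Step 2: Duality.** Let $P=\mathcal L(W,U)$. For a deterministic map $g$ with at most $L$ values, let $Q_g=\mathcal L(W,g(U))$. Equip signed measures with the inner product $\langle A,B\rangle=\sum AB/P$.

Let $Q$ be the point nearest to $P$ in the convex hull of the $Q_g$, and let $\varepsilon$ be its distance from $P$. Then $Q$ is realized by a random map, and $h(P,Q)\le\varepsilon$.

If $\varepsilon>0$, put $f=(P-Q)/(\varepsilon P)$. Then $\mathbb Ef(W,U)^2=1$. The projection inequality gives, for every $g$,

$$\mathbb Ef(W,U)-\mathbb Ef(W,g(U))\ge\varepsilon. \tag{1}$$

It remains to find a map for which the left side is small.

**Step 3: A scalar partition.** For $a\in[M^{-4},1]$ and $b\in\mathbb R$, define

$$\tau(a,b)=a^{1/4}+\phi(b),\qquad \phi(b)=\mathrm{sgn}(b)\big(1-(1+|b|)^{-1/2}\big),\qquad \omega(a,b)=\big(a(1+|b|)^2\big)^{3/4}.$$

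Cut the range $(-1,2)$ of $\tau$ into $3M$ intervals of length $1/M$. We claim that if $\tau(a,b)$ and $\tau(a',b')$ lie in the same interval, then

$$(a-a')(b-b')\le64M^{-2}\big(\omega(a,b)+\omega(a',b')\big). \tag{2}$$

We may assume that the left side is positive. The increments of $a^{1/4}$ and $\phi(b)$ then have the same sign, so each has size at most $1/M$. Since $a^{1/4}$ and $a'^{1/4}$ are at least $1/M$, their ratio is at most two. The mean value theorem gives

$$|a-a'|\le\frac{32}{M}\min(a,a')^{3/4},\qquad |b-b'|\le\frac2M\big(1+\max(|b|,|b'|)\big)^{3/2}.$$

Multiplying these proves (2).

**Step 4: Choosing the codebook.** Write $f_w(u)=f(w,u)$. Let $j(u)$ maximize $p_w(u)$ over $w$, and put $b_w=f_w-f_j$. Partition the values of $U$ according to $j$ and to the interval containing $\tau(p_w,b_w)$ for each $w\ne j$. There are at most $q(3M)^k\le L$ cells.

In each cell, independently draw a representative from the conditional law of $U$. Let $g$ map the cell to its representative. Then $U$ and $U'=g(U)$ are independent and identically distributed given the cell.

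By this symmetry and $\sum_wp_w=1$, the expected left side of (1) equals

$$\frac12\,\mathbb E\sum_{w\ne j}\big(p_w(U)-p_w(U')\big)\big(b_w(U)-b_w(U')\big).$$

By (2), this is at most $64M^{-2}\,\mathbb E\sum_{w\ne j}\omega(p_w(U),b_w(U))$.

Now $\omega(a,b)\le1+2a+2ab^2$. Since $p_j\ge1/q$, we also have

$$\sum_{w\ne j}p_wb_w^2\le2\sum_{w\ne j}p_wf_w^2+2f_j^2\le2q\sum_wp_wf_w^2 .$$

The right side has expectation $2q$. Thus $\mathbb E\sum_{w\ne j}\omega\le5q+1\le6q$, and $\varepsilon\le384qM^{-2}$.

Undoing Step 1 gives the bound $386qM^{-2}\le CqL^{-2/k}$. ∎

### B.3 Proof of the Root Guarantee

**Step 1: Finite inputs.** Use Algorithm 1. Both laws in Definition 3.1 are obtained from the corresponding laws with $W_v$ by applying the kernel $\mathcal L(Y_{\mathrm{pa}(v)}\mid W_v)$. Hence $\sigma_v\le CqL^{-2/k}$. Proposition 2 then gives

$$h\big(\mathcal L(Y_\rho,Z_{\rm top}),\mathcal L(Y_\rho,X)\big)\le Cq\,\Phi L^{-2/k}. \tag{3}$$

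Apply the Bayes rule for $X$ to the surrogate $Z_{\rm top}$. Its risk increases by at most the right side of (3). Some realization of the maps does at least as well as their average. This proves the risk bound.

**Step 2: Conditional entropy.** Let $r=|\mathcal Y_\rho|$. Regard conditional entropy as a function of $\xi_{xy}=\sqrt{P(x,y)}$:

$$F(\xi)=\sum_{x,y}\xi_{xy}^2\log\frac1{p(y\mid x)},\qquad p(y\mid x)=\frac{\xi_{xy}^2}{\sum_{y'}\xi_{xy'}^2}.$$

Its partial derivatives are $2\xi_{xy}\log(1/p(y\mid x))$. The function $\log^2(et)$ is concave for $t\ge1$, so Jensen's inequality gives $\sum_yp_y\log^2(1/p_y)\le\log^2(er)$. Therefore $|\nabla F|\le2\log(er)$ on the positive part of the unit ball. By continuity, $F$ is $2\log(er)$-Lipschitz on its closure.

Combining this with (3) bounds $H(Y_\rho\mid Z_{\rm top})-H(Y_\rho\mid X)$ as claimed. Conditioning on the maps can only lower the first entropy. So the bound holds for $\mathbb E\Delta$, and hence for some realization.

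**Step 3: General inputs.** Coarsen each input along an increasing generating sequence of finite partitions. Coarsening preserves the order, and compressors for a coarsened model are valid for the original. By martingale convergence, the uncompressed conditional entropy and Bayes risk converge to their original values. Both bounds pass to the limit. ∎

### B.4 Proof of Accumulation along Paths

In this subsection, $c$ and $C$ denote positive constants that depend only on $q$.

**The module.** Let $T$ be uniform on $\{0,\dots,k\}$. Let $A=T$ with probability $1/2$, and otherwise draw $A$ uniformly. Every event on the path equals $A$. Number the interfaces $t=1,\dots,d$ from the leaf. Given $A$, the inputs are independent with

$$X_t\sim N(e_A/d,\ I_k/d),$$

where $e_0=0$ and $e_1,\dots,e_k$ is the standard basis. The module has order $q$. It is soft because $\mathbb P(T=\cdot\mid X)=\frac12\mathbb P(A=\cdot\mid X)+\frac1{2q}$.

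Fix compressors of width $L$, and let $Z_0$ be constant. Define

$$p_t^+=\mathbb P(A=\cdot\mid Z_{t-1},X_t),\qquad p_t=\mathbb P(A=\cdot\mid Z_t),\qquad b_t=\mathbb E|p_t^+-p_t|^2,\qquad \beta=\sum_tb_t .$$

These posteriors have positive coordinates, and $p_t=\mathbb E[p_t^+\mid Z_t]$. We show that the loss is at least $c\beta$, and then that $\beta\ge c\min\{1,dL^{-2/k}\}$.

**Step 1: Local losses reach the top.** The posteriors $\pi_t=\mathbb P(A=\cdot\mid Z_t,X_{>t})$ form a reverse martingale. By Pinsker's inequality and orthogonality of increments,

$$I(T;X\mid Z_d)\ge\tfrac18\mathbb E|\pi_0-\pi_d|^2=\tfrac18\sum_t\mathbb E|\pi_{t-1}-\pi_t|^2 .$$

The vectors $\pi_{t-1}$ and $\pi_t$ are obtained from $p_t^+$ and $p_t$ by the same Bayes update, using $X_{>t}$. Given $A$ and $X_{\le t}$, the log-likelihood ratios in this update are bounded by $C$ with probability at least $1/2$. On that event, the inverse update is $C$-Lipschitz on the simplex. Hence $I(T;X\mid Z_d)\ge c\beta$.

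**Step 2: A forced heat equation.** Use the coordinates

$$x_t(p)=\Big(\log\frac{p_a}{p_0}+\frac t{2d}\Big)_{a=1}^k .$$

Let $\mu_t^+$ and $\mu_t$ be the laws of $x_t(p_t^+)$ and $x_t(p_t)$ given $A=0$. Let $\varphi_s$ be the density of $N(0,sI_k)$. Then $\mu_0$ is the point mass at the origin, and $\mu_t^+=\varphi_{1/d}*\mu_{t-1}$.

For $s\in((t-1)/d,\,t/d)$, define $u(s,\cdot)=\varphi_{s-(t-1)/d}*\mu_{t-1}$. With $\nu_t=\mu_t^+-\mu_t$, induction gives

$$u(s,\cdot)=\varphi_s-\sum_{1\le t<sd}\varphi_{s-t/d}*\nu_t . \tag{4}$$

Let $\psi$ be a Gaussian test function, and put $\Psi(p)=qp_0\,\psi(x_t(p))$. A change of measure gives $\int\psi\,d\nu_t=\mathbb E[\Psi(p_t^+)-\Psi(p_t)]$.

Write $\zeta=p_t^+-p_t$. Since $\mathbb E[\zeta\mid Z_t]=0$, Taylor's formula turns this into

$$\mathbb E\int_0^1(1-\theta)\,\nabla^2\Psi(p_t+\theta\zeta)[\zeta,\zeta]\,d\theta .$$

The entries of $\nabla^2\Psi(p)$ are linear combinations of $\partial^\alpha\psi(x_t(p))$ with $|\alpha|\le2$. Their coefficients do not depend on $\psi$, and are at most $C(\min_ap_a)^{-2}\le Ce^{4|x_t(p)|}$. Collecting terms produces locally finite signed measures $m_{t,\alpha}$ with

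$$\int\psi\,d\nu_t=\sum_{|\alpha|\le2}\int\partial^\alpha\psi\,dm_{t,\alpha},\qquad \int e^{-4|y|}\,|m_{t,\alpha}|(dy)\le Cb_t . \tag{5}$$

**Step 3: The density survives on most of space-time.** We use one published estimate. For $|\alpha|=2$, principal-value convolution on $\mathbb R^{1+k}$ with the kernel $\mathbf 1_{s>0}\,\partial^\alpha\varphi_s(x)$ is of weak type $(1,1)$. That is, the image of $f$ exceeds $\lambda$ in absolute value on a set of measure at most $C\|f\|_1/\lambda$ (Jones, 1964; Fabes and Rivière, 1966; see also Stein, 1993, Chapter I, §5).

The estimate extends to a compactly supported measure on finitely many time slices, with its total variation in place of $\|f\|_1$. To see this, mollify the measure. The convolutions converge pointwise off those slices, so Fatou's lemma applies. For $|\alpha|\le1$, the kernel is integrable over $0<s<1$, and Markov's inequality gives the same estimate on that time range.

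Let $\mathbb B_R$ be the centered ball of radius $R$. Insert (5) into (4), for $x\in\mathbb B_1$, and split each measure at $|y|=2$.

- For $|y|>2$ and $0<s\le1$, we have $|\partial^\alpha\varphi_s(x-y)|\le Ce^{-4|y|}$. These parts contribute at most $C\beta$ pointwise.
- The remaining parts, placed at the times $t/d$, form measures of total variation at most $C\beta$. The weak-type estimate applies to them.

It follows that, for every $\lambda>0$,

$$\big|\{(s,x)\in(0,1)\times\mathbb B_1:\ |u(s,x)-\varphi_s(x)|>\lambda\}\big|\le C\beta/\lambda .$$

Take $\lambda=\frac12\min\{\varphi_s(x):s\in[\frac12,1],\ x\in\mathbb B_1\}$. If $\beta$ exceeds a small constant, we are done. Otherwise the exceptional set has measure at most $|\mathbb B_1|/8$. Then the set

$$O_s=\{x\in\mathbb B_1:u(s,x)\ge\lambda\}$$

has measure at least $|\mathbb B_1|/2$ for a set of times $s\in(\frac12,1)$ of measure at least $1/4$. These times meet at least $d/4$ of the intervals $((t-1)/d,\,t/d)$.

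**Step 4: Spread-out posteriors are costly to compress.** Fix such an interval and such a time $s$ in it. Then

$$\mu_t^+=\varphi_{t/d-s}*u(s,\cdot)\ \ge\ w:=\lambda\,\varphi_{t/d-s}*\mathbf 1_{O_s}.$$

Here $w\le\lambda$ and $\int_{\mathbb B_2}w\ge c$.

The variable $x_t(p_t)$ takes at most $L$ values. Balls of radius $c'L^{-1/k}$ around them cover at most half of the mass of $w$ in $\mathbb B_2$, if $c'$ is small enough. So with probability at least $c$, the point $x_t(p_t^+)$ lies in $\mathbb B_2$ and is at distance at least $c'L^{-1/k}$ from $x_t(p_t)$.

On this event, the coordinates of $p_t^+$ are bounded below by a constant. Thus $x_t$ is $C$-Lipschitz on a ball of constant radius around $p_t^+$, and $|p_t^+-p_t|\ge cL^{-1/k}$.

Hence $b_t\ge cL^{-2/k}$ for at least $d/4$ values of $t$, and $\beta\ge cdL^{-2/k}$. ∎

### B.5 Proof of Amplification across Branches

In this subsection, logarithms have base two, and $c,C$ depend only on $r$.

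**The module.** Let $\mathcal H=H(T\mid X)$ in the given module. Its copies have independent targets $T_i$ and inputs $X^i$. The new event is $\mathbf T=(T_1,\dots,T_m)$. The new target $T'$ is an independent uniform bit.

Let $F_1,F_2,\dots$ be independent uniformly random functions from the values of $\mathbf T$ to $\{0,1\}$. Let $N_1,N_2,\dots$ be independent Bernoulli$(1/4)$ bits. Put

$$B_j=F_j(\mathbf T)\oplus N_j,\qquad \kappa=1-H(N_1)>0 .$$

For a large constant $K=K(r)$, chosen in Step 4, define

$$j_0=\max\Big\{0,\Big\lfloor\frac{m\mathcal H-K\sqrt m}{\kappa}\Big\rfloor\Big\},\qquad j_1=\Big\lceil\frac{m\mathcal H+K\sqrt m}{\kappa}\Big\rceil .$$

Draw $J$ uniformly from $\{j_0,\dots,j_1-1\}$, and write $F=F_{\le j_1}$. The new interface receives

$$X_*=(J,\ F,\ B_{\le J},\ T'\oplus B_{J+1}).$$

The noise bit $N_{J+1}$ keeps the posterior of $T'$ within $[\frac14,\frac34]$. The new module is therefore soft.

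**Step 1: Telescoping.** Fix compressors, and let $Z^i$ be the top state of copy $i$. Write $\mathbf X=(X^i)_i$ and $\mathbf Z=(Z^i)_i$. The new top state is a function of $(X_*,\mathbf Z)$. It suffices to bound

$$\Lambda=H(T'\mid X_*,\mathbf Z)-H(T'\mid X_*,\mathbf X)$$

from below.

Put $\eta_i=I(T_i;X^i\mid Z^i)$ and $\Sigma=\sum_i\eta_i$. Replacing some $Z^i$ by $X^i$ can only lower $\Lambda$, and each replacement lowers $\Sigma$ by at most $\log r$. We may therefore assume

$$\min\{m\eta,\sqrt m\}\le\Sigma\le\sqrt m+\log r . \tag{6}$$

Define $G(j)=I(B_{\le j};\mathbf X\mid\mathbf Z,F)$. Predicting $T'$ is equivalent to predicting $B_{J+1}$. Averaging over $J$ and using the chain rule gives

$$\Lambda=\frac{G(j_1)-G(j_0)}{j_1-j_0}. \tag{7}$$

**Step 2: Isolating one branch.** Put $O_i=(X^{<i},Z^{>i})$ and $R_{ij}=(O_i,F,B_{\le j})$. Let $\pi_{ij}=\mathbb P(T_i=\cdot\mid R_{ij})$. Let $\psi_i(\pi)$ be the value of $I(T_i;X^i\mid Z^i)$ when $T_i$ has prior $\pi$.

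The hash bits are independent of $\mathbf X$ given $\mathbf T$. Hence

$$G(j)=\Sigma-I(\mathbf T;\mathbf X\mid\mathbf Z,F,B_{\le j}).$$

Given $T_i$, the input $X^i$ is independent of $R_{ij}$ and of the other targets. Expanding the last term by the chain rule over the $X^i$ therefore gives

$$G(j)=\sum_i\big(\eta_i-\mathbb E\psi_i(\pi_{ij})\big). \tag{8}$$

**Step 3: Dependence on the prior.** Let $\upsilon$ be the uniform prior. We claim that

$$\big(1-r\,\mathrm{TV}(\pi,\upsilon)\big)\eta_i\ \le\ \psi_i(\pi)\ \le\ C\big(1-\max_a\pi_a\big)\eta_i . \tag{9}$$

Let $P_a(\cdot\mid z)$ be the law of $X^i$ given $T_i=a$ and $Z^i=z$. The variational formula for mutual information reads

$$\psi_i(\pi)=\min_Q\sum_a\pi_a\,\mathbb E\big[\mathrm{KL}\big(P_a(\cdot\mid Z^i)\,\|\,Q(\cdot\mid Z^i)\big)\ \big|\ T_i=a\big].$$

The lower bound follows from $\pi_a\ge(1-r\,\mathrm{TV}(\pi,\upsilon))/r$.

For the upper bound, choose $Q=P_b$, where $b$ maximizes $\pi$. The term $a=b$ vanishes. Let $p$ and $\bar p$ be the posteriors of $T_i$ given $X^i$ and $Z^i$ under the uniform prior. By softness, all their coordinates are at least $1/(2r)$. The density of $P_a(\cdot\mid Z^i)$ with respect to $\mathcal L(X^i\mid Z^i)$ is $p_a/\bar p_a$. Bounding KL by $\chi^2$, each remaining expectation is at most

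$$C\,\mathbb E\Big[\Big(\frac{p_a}{\bar p_a}-\frac{p_b}{\bar p_b}\Big)^2\frac{\bar p_b}{p_b}\Big]\le C\,\mathbb E|p-\bar p|^2\le C\eta_i .$$

The last step is Pinsker's inequality. This proves (9).

**Step 4: The two ends of the window.** We recall two standard facts. Let $\Xi$ be finite-valued with side information $O$, and put $\iota=-\log P(\Xi\mid O)$. Let $\mathsf h$ be an independent random hash to $j$ bits, under which distinct values collide with probability at most $2^{-j}$. For $s>0$:

- **(a)** $\Xi$ can be recovered from $(O,\mathsf h,\mathsf h(\Xi))$ with error at most $\mathbb P(\iota>j-s)+2^{-s}$.
- **(b)** Replacing $\mathsf h(\Xi)$ by independent uniform bits changes the law of $(O,\mathsf h,\mathsf h(\Xi))$ by at most $\mathbb P(\iota<j+s)+2^{-s/2}$ in total variation.

For (a), search the at most $2^{j-s}$ values with $\iota\le j-s$, and bound collisions by a union bound. For (b), restrict to values with $\iota\ge j+s$. Their hashed mass has expected squared $\ell_2$ distance at most $2^{-j-s}$ from the uniform measure of the same total mass. Cauchy–Schwarz gives the claim.

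Apply these facts to $\Xi=(\mathbf T,N_{\le j})$, whose hash $B_{\le j}$ satisfies the collision condition. Take the side information to be either $O_i$ or $(O_i,T_i)$. In both cases, $\iota$ is a sum of $m+j$ independent terms in $[0,\log(2r)]$. For $j\le j_1$, (6) gives

$$|\mathbb E\iota-m\mathcal H-(1-\kappa)j|\le C\sqrt m,\qquad \mathrm{Var}(\iota)\le CKm .$$

Take $s=K\sqrt m/4$. For large $K$, Chebyshev's inequality bounds the error in (a) at $j=j_1$ by $C/K$. It bounds the error in (b) at $j=j_0$ by $C/K$ as well, provided $j_0>0$.

Fact (a), with side information $O_i$, now gives

$$\mathbb E\big(1-\max_a\pi_{ij_1}(a)\big)\le C/K .$$

Fact (b), with side information $(O_i,T_i)$, puts $(T_i,R_{ij_0})$ within $C/K$ of a law under which $T_i$ is uniform and independent of $R_{ij_0}$. Hence

$$\mathbb E\,\mathrm{TV}(\pi_{ij_0},\upsilon)\le 2C/K .$$

If $j_0=0$, this last quantity is zero.

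Fix $K$ large. By (8) and (9), $G(j_1)\ge\frac34\Sigma$ and $G(j_0)\le\frac14\Sigma$. Since $j_1-j_0\le CK\sqrt m$, equations (6) and (7) yield

$$\Lambda\ge c\,\Sigma/\sqrt m\ge c\min\{1,\sqrt m\,\eta\}.\qquad∎$$

### B.6 Proofs of the Square-Root Law and Its Bounded-Degree Form

*Proof of Theorem 1.* The upper bound follows from Proposition 4 and $\Delta\le\log q$.

For the lower bound, let $d=D-1$ and $m=\lfloor(n-1)/d\rfloor$. Apply Proposition 6 to $m$ copies of the path in Proposition 5. The resulting model has a binary root target, depth $D$, and $md+1\le n$ interfaces. The path interfaces have order $q$, and the new interface has order two.

Its loss is at least $c_q\min\{1,\sqrt m\,dL^{-2/k}\}$. Since $md^2\ge(n-1)d/2\ge nD/8$, the theorem follows. ∎

*Proof of Proposition 7.* Let $c_2\le1$ be the constant of Proposition 6 for binary targets. Choose $m\ge2$ with $c_2\sqrt m\ge m^{1/2-\epsilon}$.

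Start from the path of length $d=\lfloor D/4\rfloor$. Apply Proposition 6 with one copy. This gives a soft module with a binary target, at most $q$ values per event, and loss $\eta_0\ge c_q\min\{1,dL^{-2/k}\}$.

Now apply Proposition 6 with $m$ copies, $\ell=\lfloor\log_m(n/D)\rfloor$ times in succession. Each new event takes $2^m\le q$ values. The depth is $d+1+\ell\le D$, and the size is at most $m^\ell(d+2)\le n$.

By induction, the loss is at least $\min\{c_2,\ m^{\ell(1/2-\epsilon)}\eta_0\}$. The claim follows from $m^\ell\ge n/(mD)$ and $d\ge D/8$. ∎

### B.7 Proof That Local Minimization Is Suboptimal

**Step 1: The model.** Put $s=1/(2qM)$ and $\theta=s/5$. Let $G$ be uniform on the $L$-point grid

$$\{(1+i/M)/(2q):1\le i\le M\}^{q-2},$$

whose spacing is $s$. Let $\xi$ be an independent uniform sign, and put $R=1-\sum_aG_a\ge2/q$. Define a reference event $Y\in\{+,-,1,\dots,q-2\}$ by

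$$\mathbb P(Y=a\mid G,\xi)=G_a,\qquad \mathbb P(Y=\pm\mid G,\xi)=\tfrac12R(1\pm\theta\xi).$$

Let $Y_\rho$ be a uniform sign. At each leaf, $Y_v$ equals each $a\in\{1,\dots,q-2\}$ with its reference probability, and equals $Y_\rho$ otherwise. Draw $X_v=(G,\xi)$ from the reference law given $Y=Y_v$.

Then $(Y_v,X_v)$ has the reference law, and $\delta_v=I(Y_v;X_v\mid Z_v)$. Given $Y_\rho=y$, the point $(G,\xi)$ has probability $(1+y\theta R\xi)/(2L)$.

So $G$ is independent of $Y_\rho$, while $\xi$ has conditional mean $y\theta\,\mathbb ER$. With $n=\lceil C_qM^2\rceil$ leaves, a majority of the signs recovers $Y_\rho$ with probability $0.99$, by Hoeffding's inequality. Fano's inequality gives $I(Y_\rho;X)\ge\frac12\log2$.

**Step 2: The local minimizer discards the sign.** The $2L$ input points are equally likely. Thus $2L\delta_v$ is the sum, over these points, of the KL divergence from the point's posterior to the average posterior in its cell. Call two points *twins* if they share the same $G$. A cell consisting of two twins contributes at most $2\theta^2$, by the $\chi^2$ bound.

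Consider any other cell with $j\ge2$ points. Each of its points differs in $G$ from at least $j/3$ of the others. The squared distances of its posteriors from their average therefore sum to at least $js^2/6$. By Pinsker's inequality, the cell contributes at least $js^2/12$.

Suppose exactly $L-a$ twin pairs are cells, with $a\ge1$. The other $2a$ points occupy at most $a$ cells, so at least $a$ of them lie in cells of the second kind. These contribute at least $as^2/12$. This exceeds $2a\theta^2$, which bounds the cost of pairing all $2a$ points with their twins.

Every minimizer is therefore $Z_v=G$, up to relabeling. This proves the first claim.

**Step 3: Simulation succeeds.** Take $W_v=Y_v$ in B.3. It gives

$$\mathbb E\Delta\le C_q\sqrt n\,L^{-2/(q-1)}=O_q\big(M^{-(q-3)/(q-1)}\big).\qquad∎$$
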